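\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{theoremprime}{Theorem 4$'$}
\newenvironment{axiom}[1]{\par\medskip\noindent\textbf{#1.}\ }{\par\medskip}

\newcommand{\calI}{\mathcal{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the characterization of\\ strategy-proof voting schemes over intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many agents with single-peaked preferences over intervals choose a closed subinterval of a compact real interval. Yu (2026a) shows that the strategy-proof voting schemes, i.e., peak-only social choice functions, are exactly the leftright schemes. We give a short, self-contained proof. Moving the reports to the two ends of the line bounds the outcome from above and from below, and one choice of coalition makes the upper bound tight. The same bounds give the generalized median schemes under anonymity. They also show that the median scheme is the only efficient, anonymous, and strategy-proof scheme for an odd number of agents, and that there is none for an even number.

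\medskip
\noindent\textbf{Keywords:} Voting scheme; Single-peakedness; Interval; Strategy-proofness; Efficiency; Median.

\smallskip
\noindent\textbf{JEL Classification:} D71
\end{abstract}

\section{Introduction}

This paper revisits the collective choice of an interval. Think of a committee that sets the opening hours of a library. Each member names her favorite opening and closing times, and she is better off when both chosen times move toward them. The question is which procedures make an honest answer optimal.

The preferences just described are the multidimensional single-peaked preferences of \citet{bgs}, applied to intervals by \citet{block} and \citet{farfel}. On this domain, \citet{yua} proves that a peak-only scheme is strategy-proof if and only if it is a leftright scheme, the interval analogue of the minmax scheme of \citet{moulin}. Yu also determines what remains under anonymity, unanimity, and efficiency. The anonymous case is obtained by \citet{miller} as well, by reduction to Moulin's theorem.

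Yu's proof of the main theorem separates the two endpoints, solves the one-agent problem, and proceeds by induction on the number of agents. In the inductive step the fixed ballots become functions of the added agent's report. These functions are characterized in turn, substituted, and expanded. A later version \citep{yub} dispenses with separability, but retains this induction.

We replace all of these steps by one pair of inequalities. Let $D_S$ be the outcome when the members of a coalition $S$ report the left end of the line and everybody else reports the right end. Then a strategy-proof scheme $C$ satisfies
\[
D_S\wedge\bigwedge_{j\notin S}X_j\ \le\ C(X)\ \le\ D_S\vee\bigvee_{i\in S}X_i
\]
at every profile $X$, where $\wedge$ and $\vee$ are the endpointwise minimum and maximum. This is seen by moving the reports to the ends one at a time. The leftright formula says that, at each endpoint, the upper bound is attained for some $S$. The lower bound shows that it is attained for the agents weakly to the left of the outcome.

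Several ingredients are known. Restating strategy-proofness as uncompromisingness goes back to \citet{moulin} and \citet{border}. Reading the fixed ballots from extreme profiles, and sorting the agents by their side of the outcome, are familiar on the line; see \citet{ching} and especially \citet{jennings}, who reach Moulin's formulas through piecewise descriptions of the scheme. \citet{weymark11} derives the median formula from the minmax formula, and \citet{npa} describe strategy-proof rules by voting on binary issues.

The closest alternative route is through lattices. \citet{savaglio} show that strategy-proof rules on a bounded distributive lattice, of which our set of intervals is an example, are iterated medians of reports and constants. The same recursion characterizes lattice polynomials \citep{marichal,couceiro}, and the leftright formula is a normal form of \citet{goodstein}. Our two bounds follow from those normal forms once the latter are available. Our point is that the bounds can be proved first and directly, so that no recursive representation has to be built and expanded.

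The bounds also shorten the treatment of efficiency. \citet{yua} passes through generalized median, restricted generalized median, and rank-based schemes, and eliminates candidates by a case analysis over quadrants. We apply the bounds to profiles with only two distinct peaks. The condition obtained is the counterpart of the neutrality condition of \citet{npb} for finite spaces. For related results with Euclidean preferences on the whole plane, see \citet{kim} and \citet{peters}.

Theorems 1--4 and 4$'$ below are results of \citet{yua} and keep their numbers. Our contribution is their proofs, which rely on none of the results cited above. Section~\ref{sec:model} sets up the model. Section~\ref{sec:sp} proves the main theorem. Section~\ref{sec:med} adds anonymity, unanimity, and efficiency. Section~\ref{sec:end} concludes and removes peak-onlyness from the characterization of the median scheme.

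\section{The model}\label{sec:model}

The alternatives form a compact real interval with more than one point, which we rescale to $[0,1]$. Let $\calI$ be the set of its closed subintervals $V=[V^-,V^+]$, singletons included. We identify $V$ with the point $(V^-,V^+)$, so that $\calI$ is a triangle in the plane.

Write $X\le Y$ if $X^-\le Y^-$ and $X^+\le Y^+$. The endpointwise minimum $X\wedge Y$ and maximum $X\vee Y$ belong to $\calI$; they are the operators $L$ and $R$ of \citet{yua}. The betweenness set of $X$ and $Y$ is
\[
B(X,Y)=\{V\in\calI\mid X\wedge Y\le V\le X\vee Y\}.
\]

The set of agents is $N=\{1,\dots,n\}$. A complete and transitive preference $\succsim$ on $\calI$ is \emph{single-peaked} with peak $X$ if $Z\succ V$ whenever $Z\in B(X,V)$ and $Z\ne V$. In particular, $X$ is its unique best element. Let $\calP$ be the set of all single-peaked preferences. An example is the \emph{Euclidean preference}, which ranks intervals by their distance from $X$ in the plane.

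\subsection{Operators and a lemma}

The least and greatest elements of $\calI$ are $\zero=[0,0]$ and $\one=[1,1]$. An empty $\bigvee$ equals $\zero$, and an empty $\bigwedge$ equals $\one$. The endpointwise median of an odd number of intervals is
\begin{equation}\label{eq:median}
M(V_1,\dots,V_{2m+1})=\bigwedge_{|J|=m+1}\ \bigvee_{j\in J}V_j\ \in\calI .
\end{equation}
To \emph{fix an endpoint} is to choose one of the signs $-$ and $+$. We then denote the corresponding endpoint of each interval by a lower-case letter.

\begin{lemma}\label{lem:pref}
For all $X,Y\in\calI$, some preference in $\calP$ with peak $X$ ranks $B(X,Y)$ first, that is, strictly above all intervals outside $B(X,Y)$.
\end{lemma}

\begin{proof}
Put $B(X,Y)$ above its complement, and order each of the two sets by distance from $X$. If $Z\in B(X,V)$ and $Z\ne V$, then $Z$ is strictly closer to $X$ than $V$ is, and $Z$ lies in $B(X,Y)$ whenever $V$ does. Hence $Z\succ V$.
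\end{proof}

\subsection{Voting schemes}

A \emph{voting scheme} is a map $C:\calI^N\to\calI$ from reported peaks to an outcome. It is a \emph{leftright scheme} if there are fixed ballots $D_S\in\calI$, one for each $S\subseteq N$, such that
\begin{equation}\label{eq:LR}
C(X)=\bigwedge_{S\subseteq N}\Bigl(D_S\vee\bigvee_{i\in S}X_i\Bigr)\qquad\text{for all }X\in\calI^N.
\end{equation}
It is a \emph{generalized median scheme} if $C(X)=M(X_1,\dots,X_n,D_0,\dots,D_n)$ for some $n+1$ fixed ballots in $\calI$. With $n-1$ fixed ballots instead, it is a \emph{restricted generalized median scheme}. For an odd $n$, the \emph{median scheme} is $C(X)=M(X_1,\dots,X_n)$.

\section{Strategy-proof schemes}\label{sec:sp}

\subsection{Strategy-proofness, uncompromisingness, and the two bounds}

\begin{axiom}{Strategy-proofness}
If $X'$ differs from $X$ at most in the report of agent $i$, then $C(X)\succsim_i C(X')$ for every preference $\succsim_i$ in $\calP$ with peak $X_i$.
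\end{axiom}

As usual, we first restate this axiom without reference to preferences.

\begin{axiom}{Uncompromisingness}
If $X'$ differs from $X$ at most in the report of agent $i$, then
\begin{equation}\label{eq:U}
X_i\wedge C(X')\ \le\ C(X)\ \le\ X_i\vee C(X').
\end{equation}
\end{axiom}

\begin{lemma}\label{lem:U}
A voting scheme is strategy-proof if and only if it is uncompromising.
\end{lemma}

\begin{proof}
Condition \eqref{eq:U} says that $C(X)\in B(X_i,C(X'))$. If it holds, single-peakedness gives $C(X)\succsim_i C(X')$. If it fails, Lemma~\ref{lem:pref} gives a preference with peak $X_i$ under which $C(X')\succ_i C(X)$.
\end{proof}

For $S\subseteq N$, let $E^S$ be the profile in which the members of $S$ report $\zero$ and the others report $\one$. Whenever a strategy-proof scheme $C$ is given, we take its fixed ballots to be
\[
D_S=C(E^S).
\]

\begin{lemma}\label{lem:bounds}
If $C$ is strategy-proof, then for all $X\in\calI^N$ and all $S\subseteq N$,
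\begin{equation}\label{eq:bounds}
D_S\wedge\bigwedge_{j\notin S}X_j\ \le\ C(X)\ \le\ D_S\vee\bigvee_{i\in S}X_i .
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\bigwedge_{j\notin S}X_j$ and $U=\bigvee_{i\in S}X_i$. Pass from $X$ to $E^S$ one agent at a time, and let $V$ and $V'$ be the outcomes just before and just after agent $i$ moves. Applying \eqref{eq:U} to this move and to its reverse gives
\begin{align*}
V&\le X_i\vee V'\le U\vee V' &&\text{and} & V'&\le\zero\vee V=V &&\text{if } i\in S,\\
V&\ge X_i\wedge V'\ge L\wedge V' &&\text{and} & V'&\ge\one\wedge V=V &&\text{if } i\notin S.
\end{align*}
In both cases $U\vee V\le U\vee V'$ and $L\wedge V\ge L\wedge V'$. The first outcome is $C(X)$ and the last is $D_S$. Hence $C(X)\le U\vee C(X)\le U\vee D_S$ and $C(X)\ge L\wedge C(X)\ge L\wedge D_S$.
\end{proof}

\subsection{The leftright scheme}

\begin{theorem}\label{thm:LR}
A voting scheme is strategy-proof if and only if it is a leftright scheme.
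\end{theorem}

\begin{proof}
Constant schemes and the schemes $X\mapsto X_j$ satisfy \eqref{eq:U}, since for them $C(X)$ equals $X_i$ or $C(X')$. If two schemes satisfy \eqref{eq:U}, so do their minimum and their maximum, because $V\mapsto X_i\wedge V$ and $V\mapsto X_i\vee V$ preserve minima and maxima. Thus every scheme built from reports and constants by $\wedge$ and $\vee$ is strategy-proof. This includes \eqref{eq:LR}.

Conversely, let $C$ be strategy-proof. Fix $X$ and an endpoint, and write $c$ for that endpoint of $C(X)$. By the upper bound in \eqref{eq:bounds}, every term of \eqref{eq:LR} is at least $c$ at this endpoint. Now take
\[
S=\{i\in N\mid x_i\le c\}.
\]
By the lower bound, one of the numbers $d_S$ and $x_j$, $j\notin S$, is at most $c$. All these $x_j$ exceed $c$, so $d_S\le c$. The term of \eqref{eq:LR} indexed by $S$ is therefore at most $c$, and the minimum of the terms equals $c$.
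\end{proof}

\section{The median schemes}\label{sec:med}

\subsection{Anonymity and generalized medians}

\begin{axiom}{Anonymity}
Permuting the reports does not change the outcome.
\end{axiom}

For a strategy-proof scheme, the upper bound in \eqref{eq:bounds} at $X=E^T$ gives $D_T\le D_S$ whenever $S\subseteq T$. Under anonymity $D_S$ depends only on $|S|$. Writing it as $D_{|S|}$, we get
\begin{equation}\label{eq:mono}
D_0\ge D_1\ge\dots\ge D_n .
\end{equation}

\begin{theorem}\label{thm:GM}
A voting scheme is anonymous and strategy-proof if and only if it is a generalized median scheme.
\end{theorem}

\begin{proof}
A median of all the reports and some constants is anonymous. By \eqref{eq:median} and the first paragraph of the proof of Theorem~\ref{thm:LR}, it is strategy-proof.

Conversely, let $C$ be anonymous and strategy-proof, and fix $X$ and an endpoint. Suppose that $k$ agents have $x_i\le c$ and that $h$ agents have $x_i<c$. The lower bound in \eqref{eq:bounds} for the first coalition gives $d_k\le c$, as before. The upper bound for the second gives $d_h\ge c$. By \eqref{eq:mono}, the $n-k+1$ ballots $d_k,\dots,d_n$ are at most $c$, as are $k$ reports. Likewise, the $h+1$ ballots $d_0,\dots,d_h$ are at least $c$, as are $n-h$ reports. Each count is $n+1$, so
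\begin{equation}\label{eq:GM}
C(X)=M(X_1,\dots,X_n,D_0,\dots,D_n),
\end{equation}
which is a generalized median scheme.
\end{proof}

\subsection{Unanimity, ontoness, and restricted generalized medians}

\begin{axiom}{Unanimity}
$C(V,\dots,V)=V$ for all $V\in\calI$.
\end{axiom}

\begin{axiom}{Ontoness}
Every $V\in\calI$ is the outcome at some profile.
\end{axiom}

\begin{theorem}\label{thm:RGM}
A voting scheme is anonymous, strategy-proof, and unanimous if and only if it is a restricted generalized median scheme. The same holds with ontoness in place of unanimity.
\end{theorem}

\begin{proof}
A restricted generalized median scheme is anonymous and strategy-proof, as above. The reports are $n$ of its $2n-1$ entries, so it is unanimous, and unanimity implies ontoness.

Conversely, let $C$ be anonymous, strategy-proof, and onto. Taking $S=N$ and $S=\varnothing$ in \eqref{eq:bounds} gives $D_n\le C(X)\le D_0$ for all $X$. Hence $D_n=\zero$ and $D_0=\one$, and deleting these two entries from \eqref{eq:GM} leaves the median unchanged.
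\end{proof}

\subsection{Efficiency and the median}

\begin{axiom}{Efficiency}
At no preference profile in $\calP^N$, with peaks $X$, is there an interval that all agents weakly prefer, and some agent strictly prefers, to $C(X)$.
\end{axiom}

The following lemma does not need anonymity.

\begin{lemma}\label{lem:eff}
Let $C$ be strategy-proof and efficient, let $S\subseteq N$, and let $T=N\setminus S$. Then one of $D_S$ and $D_T$ is $\zero$ and the other is $\one$.
\end{lemma}

\begin{proof}
We use a standard fact: if all peaks lie on a closed line segment in the triangle $\calI$, then so does the outcome. Otherwise, the point of the segment nearest to the outcome would be strictly closer to every peak, contrary to efficiency at Euclidean preferences. In particular, $D_S$ and $D_T$ lie on the segment from $\zero$ to $\one$. They are therefore singletons, say $\{d_S\}$ and $\{d_T\}$.

Take any $a\in(0,1)$. Let the members of $S$ report $[0,1]$ and those of $T$ report $[a,a]$, and call the outcome $W$. Apply \eqref{eq:bounds} to $S$ at the left endpoint and to $T$ at the right endpoint:
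\[
\min\{d_S,a\}\le W^-\le d_S,\qquad d_T\le W^+\le\max\{d_T,a\}.
\]
The point $W$ lies on the segment from $(0,1)$ to $(a,a)$. On this segment, each of $W^-\ge a$ and $W^+\le a$ holds exactly at the end $(a,a)$. Hence
\[
a\le d_S\iff W^-\ge a\iff W^+\le a\iff d_T\le a .
\]
The first condition persists when $a$ decreases, and the last persists when $a$ increases. So they hold either for all $a\in(0,1)$ or for none. Accordingly, $d_S=1$ and $d_T=0$, or $d_S=0$ and $d_T=1$.
\end{proof}

The first half of the next proof is the familiar argument that two majorities intersect; compare \citet{block} and \citet{yua}.

\begin{theorem}\label{thm:med}
For an odd $n$, a voting scheme is efficient, anonymous, and strategy-proof if and only if it is the median scheme. For an even $n$, no voting scheme has all three properties.
\end{theorem}

\begin{proof}
Let $n$ be odd and let $C$ be the median scheme, which is anonymous and strategy-proof. Take $V\ne C(X)$. At either endpoint, $c$ lies weakly between $x_i$ and $v$ for a strict majority of agents: those with $x_i\le c$ if $v\ge c$, and those with $x_i\ge c$ otherwise. Some agent $i$ belongs to the majorities of both endpoints. For her, $C(X)\in B(X_i,V)$, and so $C(X)\succ_i V$. Thus $C$ is efficient.

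Conversely, let $C$ have the three properties. Lemma~\ref{lem:eff} and \eqref{eq:mono} give $D_k=\one$ and $D_{n-k}=\zero$ for all $k\le n/2$. For an even $n$, this is contradictory at $k=n/2$. For an odd $n$, the fixed ballots in \eqref{eq:GM} cancel in pairs, leaving the median scheme.
\end{proof}

\section{Concluding remarks}\label{sec:end}

All four characterizations come from the bounds \eqref{eq:bounds}. Theorems~\ref{thm:LR} and~\ref{thm:GM} apply them to the agents on one side of the outcome, Theorem~\ref{thm:RGM} to the empty and the grand coalition, and Theorem~\ref{thm:med} to two complementary coalitions. We close with one extension, on which nothing above depends.

\subsection*{Social choice functions}

A social choice function is a map $F:\calP^N\to\calI$. It is strategy-proof if no agent can obtain a strictly preferred outcome by reporting another preference. Anonymity, ontoness, and efficiency are defined as before. It is \emph{peak-only} if its value depends only on the peaks, in which case it is a voting scheme.

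\citet{yua} extends Theorem~\ref{thm:med} to social choice functions by appealing to \citet{bms}. For completeness we prove the required fact. The argument adapts the option-set method of \citet{bp}; see also \citet{bmn} and \citet{weymark08}.

\begin{proposition}\label{prop:peak}
Every strategy-proof and onto social choice function $F:\calP^N\to\calI$ is peak-only.
\end{proposition}

\begin{proof}
We denote preferences by $R$ and $Q$. Call $K\subseteq\calI$ \emph{$B$-closed} if $B(U,W)\subseteq K$ for all $U,W\in K$. We need two observations.

(a) If all agents report the same $R$ to a strategy-proof function, the outcome is $R$-best in its range. Indeed, starting from any profile, switching the agents to $R$ one at a time never makes the outcome worse according to $R$.

(b) Let $K$ be $B$-closed, let $R$ have peak $P$, and let $V$ be $R$-best in $K$. Then $V\in B(P,W)$ for all $W\in K$. Indeed, $M(P,V,W)$ is between any two of its arguments. It thus lies in $K\cap B(P,V)$, which forces it to equal $V$, and it lies in $B(P,W)$. Consequently, $V$ is the unique best element of $K$ for every preference with peak $P$.

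We claim that if a strategy-proof function $H$ of at least two agents has a $B$-closed range $K$, then fixing one agent's preference leaves a function with a $B$-closed range. This suffices. Starting from $F$, whose range is $\calI$, fix the preferences of all agents but one. The remaining agent obtains a best element of a $B$-closed set, which by (b) depends only on her peak.

To prove the claim, list first the agent whose preference is fixed, and put
\[
G(R,Q)=H(R,Q,\dots,Q),\qquad O_1(Q)=G(\calP,Q),\qquad O_2(R)=G(R,\calP).
\]
By (a), $O_2(R)$ is the whole range of $H(R,\cdot)$, the outcome $G(R,Q)$ is $Q$-best in $O_2(R)$, and $G(R,R)$ is $R$-best in $K$. By strategy-proofness, $G(R,Q)$ is $R$-best in $O_1(Q)$.

Step 1: $O_2(R)$ depends only on the peak of $R$. Let $R$ and $R'$ have peak $P$, let $W\in O_2(R)$, and put $V=G(R',R')$. By (b), $V\in B(P,W)$. Let $Q$ have peak $W$ and rank $B(W,V)$ first. Then $G(R,Q)=W$. Since $V\in O_2(R')$, we also have $G(R',Q)\in B(W,V)\subseteq B(P,W)$. As $W$ is $R$-best in $O_1(Q)$, single-peakedness forces $G(R',Q)=W$. So $W\in O_2(R')$. Exchanging the two arguments of $G$ shows that $O_1(Q)$ depends only on the peak of $Q$.

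Step 2: $O_2(R)$ is $B$-closed. By Step 1 we may assume that $R$ has no indifferences, by taking the Euclidean preference with ties broken lexicographically. Let $U,W\in O_2(R)$ and $Z\in B(U,W)$. Let $Q$ and $Q'$ have peak $Z$ and rank $B(Z,U)$ and $B(Z,W)$ first, respectively. Then $G(R,Q)\in B(Z,U)$ and $G(R,Q')\in B(Z,W)$. Both outcomes are $R$-best in $O_1(Q)=O_1(Q')$, so they coincide. Since $B(Z,U)\cap B(Z,W)=\{Z\}$, we get $Z\in O_2(R)$.
\end{proof}

An efficient social choice function selects $V$ when all peaks equal $V$, so it is onto. Proposition~\ref{prop:peak} and Theorem~\ref{thm:med} now give the following.

\begin{theoremprime}
For an odd $n$, a social choice function on $\calP^N$ is efficient, anonymous, and strategy-proof if and only if it selects the median of the peaks. For an even $n$, none has all three properties.
\end{theoremprime}

\end{document}
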